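# Too many friends! How should a contested referral be paid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the referral model of Carroni, Pin and Righi, a buyer reached by $n$ referrers costs the seller the same bonus whatever the value of $n$. We ask how the bonus should depend on $n$. Our seller knows the out-degree distribution in a record of past referrals, does not know how audiences overlap, and maximizes her worst-case equilibrium profit. Under Public word of mouth (WOM), whenever a positive profit can be guaranteed, every optimal per-sale bonus schedule has the form $B(n)=n\int_0^1t^{n-1}e^{-\lambda t}\,dt$. Only $\lambda$ depends on degrees and costs. The flat bonus is therefore never optimal, and it can lose up to half of the attainable guarantee. If buyers use the first link they receive, the optimal schedule can be run without observing $n$. When posting costs are also unknown, no anonymous program, including caps and tournaments, guarantees more than the best such schedule at any given cost per contact. Under Private WOM, by contrast, a flat bonus is optimal. At a common cost per contact, the two channels give the same guarantee exactly when that cost is at least about 16.6% of the revenue from a contact.

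**JEL classification:** D42, D85, D86.

## 1 Introduction

When several customers post a referral link on an online social network, their posts reach many of the same people. Each new buyer redeems one link. The seller learns who was credited with the sale, but not who else competed for it. Her records describe the productivity of her influencers and say nothing about the overlap of their audiences.

Carroni, Pin and Righi (2020), henceforth CPR, put this congestion at the center of the analysis of referral programs. They compare *Public WOM*, where one costly post informs all friends, with *Private WOM*, where each message is costly. In both cases a buyer reached by $n$ referrers generates one bonus $b$, so that each referrer expects $b/n$. The seller manages congestion through the size of the bonus, the channel and the density of the network.

We ask whether $b/n$ is the right rule. If the seller knows how congestion is distributed and all links face the same distribution, as in CPR, only the expected payment per link matters. The question becomes substantive when she does not know the overlap. Paying the full bonus for a buyer whom many people have reached is wasteful. Paying too little allows a few rivals to discourage an influencer whose other friends then remain uninformed.

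We let the seller choose a total bonus $B(n)$ for a buyer reached $n$ times. She evaluates it by its worst equilibrium, over all networks that contain a record with the degree distribution she has observed. We obtain three sets of results.

First, we solve this problem under Public WOM. One family of schedules dominates all others for every degree distribution and every cost at once. These schedules are strictly decreasing, so referrers are jointly paid less when more of them reach the buyer. They can be implemented by releasing posts at random dates while the bonus grows exponentially, provided that buyers use the first link they receive.

Second, we measure the gain. Suppose that degrees are homogeneous and that a post costs a quarter of the revenue from a recorded audience. The best flat bonus guarantees 25% of that revenue, and the optimal schedule guarantees 40%. A seller who observes the whole network and then tunes a flat bonus cannot guarantee more than 34%. Under Private WOM there is no gain, because a flat bonus is already optimal.

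Third, we consider richer programs. Suppose that posting costs are unknown and that payments can depend in any anonymous way on who saw which post. At any given cost per contact, no such program guarantees more than the best schedule. The same guarantee is also attainable whenever revenue is a monotone submodular function of the set of posters and incremental sales are observed.

Section 2 reviews earlier work and Section 3 presents the model. Section 4 solves the seller's problem, Section 5 compares bonuses and channels, and Section 6 treats general programs and general diffusion. Section 7 concludes. Proofs are in the Appendix.

## 2 Related literature

Referral rewards are studied by Biyalogorsky, Gerstner and Libai (2001), Lobel, Sadler and Varshney (2017), and Leduc, Jackson and Johari (2017). Lobel et al. optimize a referrer's payment as a function of the number of buyers he brings, on a tree. We optimize the payment for a buyer as a function of the number of referrers. Berman (2018) studies last-touch and Shapley attribution among advertising publishers. In our setting the flat bonus is Shapley attribution.

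The worst-case criterion follows Carroll (2015), whose principal knows only some of an agent's actions, and Dai and Toikka (2022), who consider teams. Both find linear contracts to be optimal. The guarantee we obtain for the flat bonus has the same form as Carroll's guarantee for a linear contract. Here it can be strictly improved, because payments can respond to overlap.

The coefficients of the optimal schedule are known from other problems. Gairing (2009) found the case $\lambda=1$ when optimizing the price of anarchy of covering games; see also Paccagnan, Chandan and Marden (2020). Up to scale, the whole family gives the marginals of the potential that Filmus and Ward (2014) use for submodular local search. Our proof of Proposition 9 adapts their argument. The underlying recursion is the Stein equation of the Poisson distribution (Chen, 1975), and our lower bounds under Public WOM are smoothness arguments in the spirit of Roughgarden (2015). In the work on covering games and local search, these coefficients are scores that cost the designer nothing. Our seller pays them. The contribution here is the exact solution of the resulting profit problem, including the uniqueness of the shape, a second regime driven by influencers' rents, and the bound for all anonymous programs.

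For submodular value minus cost, Jin et al. (2021) give an algorithm that knows values and costs and achieves a surplus of $V-C-C\ln(V/C)$, where $V$ and $C$ are the value and cost of the optimum. Deng et al. (2024) turn such algorithms into procurement auctions that preserve the surplus guarantee and leave the auctioneer a nonnegative profit. We obtain this expression as the seller's *profit*, in every equilibrium and without bids. Our benchmark is more restrictive: its members must have a common cost per contact of at least $\gamma_0\approx0.166$. Finally, Anagnostides et al. (2026) study the price of anarchy of payment rules under a fixed budget, and Brüstle et al. (2026) study anonymous contracts with additive rewards.

## 3 Model

A seller faces a finite set of informed consumers, called *referrers*, and a continuum of uninformed consumers. We normalize to 1 the expected revenue from a unit mass of consumers who learn about the product. Bonuses are then shares of the price. All agents are risk neutral.

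A *schedule* is a function $B:\{1,2,\dots\}\to[0,1]$. For a buyer reached by $n$ referrers, the seller pays $B(n)$ and each of them expects $B(n)/n$. The *flat bonus* of CPR is $B\equiv b$. The game has three stages:

1. The seller announces $B$.
2. The referrers, who know the network and the costs, simultaneously decide whether to post.
3. Purchases are made and bonuses are paid.

Communication is public except in Section 5.2.

### 3.1 The network and the seller's record

Referrer $i$ has a posting cost $c_i>0$ and an *audience* $N_i$, which is a measurable set of uninformed consumers of finite mass $|N_i|$. These data form a *market*.

Finite networks are included by representing each consumer as a unit interval. Random networks whose realization the referrers do not observe are included by dividing that interval among the realizations. Our lower bounds for schedules therefore apply to both. Our worst-case examples use the divisibility of audiences.

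A *record* is a set $T$ of referrers together with disjoint sets $A_i\subseteq N_i$, $i\in T$, of positive mass. We think of $A_i$ as the friends credited to $i$ in an earlier campaign. We call $k_i=|A_i|$ his *degree* and $c_i/k_i$ his *cost per contact*. The market may contain any other links and any other referrers.

### 3.2 Congestion and guarantees

Let $S$ be the set of posters and let $n(u)$ be the number of posts that reach consumer $u$. Define

$$
b=B(1),\qquad a_n=\frac{B(n+1)}{n+1}\quad(n\ge0),\qquad m_0=0,\qquad m_n=1-B(n)\quad(n\ge1).
$$

On a consumer reached $n$ times, $m_n$ is the seller's margin and $a_n$ is what one more poster would earn. The seller's profit is $\int m_{n(u)}\,du$. A referrer $i\notin S$ who decided to post would receive $t_i(S\cup\{i\})=\int_{N_i}a_{n(u)}\,du$.

An equilibrium is a pure or mixed Nash equilibrium. A pure one exists, since any maximizer of the potential $\int\sum_{j<n(u)}a_j\,du-\sum_{i\in S}c_i$ is one (Rosenthal, 1973). Every equilibrium satisfies

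$$
\mathbb E\Big[\mathbf 1_{\{i\notin S\}}\big(t_i(S\cup\{i\})-c_i\big)\Big]\le0\qquad\text{for all } i. \tag{1}
$$

Our lower bounds under Public WOM use only (1), so they also hold in correlated equilibria.

**Definition 1.** A schedule *secures* a function $h:(0,\infty)\to[0,1]$ if, for every market, every record in it and every equilibrium, expected profit is at least $\sum_{i\in T}k_i\,h(c_i/k_i)$.

As in CPR, the seller's problem is stated for a common cost $c$ and an out-degree distribution $f$. Here $f$ is the empirical distribution of the degrees in a record. We assume that its largest degree exceeds $c$, since otherwise no recorded referrer is worth paying.

**Definition 2.** The *guaranteed profit* $W(B)$ is the infimum of expected profit per recorded referrer. The infimum is over all markets in which every cost equals $c$, all records in them with degree distribution $f$, and all equilibria.

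The seller maximizes $W(B)$.

## 4 The seller's problem under Public WOM

### 4.1 The guarantee of a schedule

Besides $b$, only two features of a schedule matter. For $b>0$ they are

$$
\underline m=\inf_{n\ge1}m_n,\qquad \theta=\inf_{n:\,a_n<b}\ \frac{m_n}{b-a_n}.
$$

The second is finite because $a_n\to0$. When $n$ rivals reach one of a referrer's friends, they reduce his potential earnings by $b-a_n$ and give the seller $m_n$. Thus $\theta$ is the least profit she receives per unit of discouragement.

**Lemma 1.** *A schedule with $b>0$ secures*

$$
h_B(\gamma)=\min\{\underline m,\ \theta\,(b-\gamma)^+\}.
$$

*This bound is exact: $W(B)=\sum_kf(k)\,k\,h_B(c/k)$. The value is unchanged if only markets with a unique equilibrium are admitted. If $b=0$, then $W(B)=0$.*

A recorded referrer either posts or stays silent. If he posts, all his friends are informed and each yields at least $\underline m$. If he stays silent, rivals must have reduced his earnings per contact from $b$ to at most $\gamma$. The statement about uniqueness shows that the guarantee does not rest on pessimistic equilibrium selection.

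### 4.2 The optimal schedule

For $\lambda>0$, define the *exponential schedule*

$$
B_\lambda(n)=n\int_0^1t^{n-1}e^{-\lambda t}\,dt. \tag{2}
$$

It pays a lone referrer $b_\lambda$ and each of two referrers $\sigma_\lambda$, where

$$
b_\lambda=\int_0^1e^{-\lambda t}dt=\frac{1-e^{-\lambda}}{\lambda},\qquad \sigma_\lambda=\int_0^1te^{-\lambda t}dt=\frac{1-(1+\lambda)e^{-\lambda}}{\lambda^2}.
$$

Both decrease strictly in $\lambda$, and $b_\lambda$ takes every value in $(0,1)$. As $n$ grows, $B_\lambda(n)$ decreases strictly to $e^{-\lambda}$.

**Proposition 2.** *The guarantee of $B_\lambda$ in Lemma 1 is*

$$
h_\lambda(\gamma)=\min\{1-b_\lambda,\ \lambda\,(b_\lambda-\gamma)^+\}.
$$

*Any other schedule $B$ with $B(1)=b_\lambda$ satisfies $h_B(\gamma)\le h_\lambda(\gamma)$ for all $\gamma$, with strict inequality for $\sigma_\lambda\le\gamma<b_\lambda$.*

The exponential schedule makes the ratio $m_n/(b-a_n)$ equal to $\lambda$ for all $n\ge1$. Every pattern of congestion then compensates the seller at the same rate. Since the comparison holds for all $\gamma$, her problem reduces to the choice of one number.

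**Proposition 3.** *For every $c$ and $f$ as in Section 3.2, an optimal schedule exists. The optimal schedules are exactly the $B_{\lambda^*}$ with*

$$
\lambda^*\in\arg\max_{\lambda>0}\ \sum_kf(k)\min\big\{(1-b_\lambda)k,\ \lambda\,(b_\lambda k-c)^+\big\}.
$$

There are two degree cutoffs. Referrers with $k\le c/b_\lambda$ add nothing to the guarantee, much like those below the cutoff in CPR. Referrers with $k\ge c/\sigma_\lambda$ add $(1-b_\lambda)k$, which is what they would yield without any rival. No additional links can lower the profit on the recorded audiences of these hubs.

A flat bonus offers no such protection at any degree. Let $W^*$ be the optimal guaranteed profit, and let $W^{\rm flat}$ be the best one among flat bonuses.

**Corollary 4.** *The flat bonus $b>0$ has $h_B(\gamma)=(1-b)(1-\gamma/b)^+$, and no nondecreasing schedule with $B(1)=b$ does better. Moreover,*

$$
W^{\rm flat}<W^*<2\,W^{\rm flat},
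$$

*and the factor 2 cannot be lowered.*

### 4.3 Implementation

The schedule (2) appears to require that the seller count the posts each buyer has seen. She can avoid this as follows.

After the posting decisions, she gives each post an independent release date, uniform on $[0,1]$. A purchase through a link released at date $x$ earns the bonus

$$
w(x)=e^{-\lambda(1-x)}.
$$

Suppose that a buyer uses the first link that reaches him. If $x$ is the earliest of $n$ dates, then $t=1-x$ has density $nt^{n-1}$. The expected bonus is therefore $B_\lambda(n)$, and by symmetry each referrer expects $B_\lambda(n)/n$.

**Remark 1.** The buyer's behavior matters. If he instead waited for the link that pays most, the induced schedule would be increasing. By Corollary 4, a flat bonus would then do at least as well.

## 5 Homogeneous degree

Let all recorded referrers have degree $k$, and let $\gamma=c/k\in(0,1)$. The optimal guarantee per recorded consumer is $G(\gamma)=\max_\lambda h_\lambda(\gamma)$. We compare it with

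$$
P(\gamma)=\max_{x\ge0}\,\{1-e^{-x}-\gamma x\}=1-\gamma-\gamma\ln(1/\gamma).
$$

This is the largest total surplus attainable when messages costing $\gamma$ land on consumers at random, as in Butters (1977). For $\gamma\ge1$ both maxima are zero.

Let $\lambda_0\approx1.793$ be the positive root of $e^\lambda=1+\lambda+\lambda^2$, and let $\gamma_0=e^{-\lambda_0}\approx0.166$.

**Corollary 5.** *With homogeneous degree, the optimal schedule is unique.*

*(i) If $\gamma\ge\gamma_0$, then $\lambda^*=\ln(1/\gamma)$ and $G(\gamma)=P(\gamma)$.*

*(ii) If $\gamma<\gamma_0$, then $\lambda^*$ solves $\sigma_\lambda=\gamma$ and $G(\gamma)=1-b_{\lambda^*}<P(\gamma)$. As $\gamma\to0$, we have $1-G(\gamma)\sim\sqrt\gamma$.*

In the first regime, the bonus of Section 4.3 rises during the campaign from the cost per contact to the full price. When communication is cheap, this would leave too much rent to influencers who turn out to have no rivals. The seller then lowers the schedule until a referrer who shares every friend with one rival just breaks even.

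### 5.1 A better rule versus better information

By Corollary 4, the best flat bonus is $\sqrt\gamma$, and it guarantees $(1-\sqrt\gamma)^2$. The shortfall is not only due to the seller's ignorance. It persists if she observes the market before setting the flat bonus and still evaluates it at the worst equilibrium.

**Proposition 6.** *Let $H(\gamma)=1-\sqrt{\gamma(2-\gamma)}$. Then $H(\gamma)<G(\gamma)$. For each $\pi\in(H(\gamma),1)$ there is a market with common cost $c$, entirely covered by a record of degree $k$, in which every flat bonus has a pure equilibrium with profit at most $\pi$ per consumer.*

### 5.2 Private versus Public WOM

Under Private WOM each message costs $c_{pr}=\gamma\in(0,1)$, and each uninformed consumer gives rise to a separate game among his $d\ge1$ informed friends. They know $d$ and the seller does not. Her guarantee per consumer is the infimum of expected profit over $d$ and over Nash equilibria.

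**Proposition 7.** *Under Private WOM, the largest guarantee of any schedule is $P(\gamma)$. It is attained by the flat bonus $b=\gamma\ln(1/\gamma)/(1-\gamma)$.*

A private sender can contact a neglected friend and skip the contested ones. A public sender decides for all friends together, so congestion on some of them can leave the others uninformed. This is why the two channels call for different rules. With the right rule for each, they give the same guarantee at the same cost per contact if and only if $\gamma\ge\gamma_0$.

| Cost per contact $\gamma$ | 0.01 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| Public, best flat bonus | 0.810 | 0.468 | 0.250 | 0.086 |
| Public, flat bonus, market observed (upper bound) | 0.859 | 0.564 | 0.339 | 0.134 |
| Public, optimal schedule | 0.900 | 0.661 | 0.403 | 0.153 |
| Private, optimal schedule | 0.944 | 0.670 | 0.403 | 0.153 |

*Table 1: Guaranteed profit per consumer, rounded to three decimals.*

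## 6 General programs and general diffusion

### 6.1 Caps, thresholds and tournaments

Suppose now that the seller observes who saw each post. An *anonymous program* pays each poster a nonnegative expected amount and pays nothing to the others. Payments can depend in any way on the masses of consumers reached by exactly the posters in $R$, for the nonempty sets $R\subseteq S$. They depend on nothing else, and relabeling the posters relabels the payments.

This class contains schedules, caps, thresholds, fees per post and tournaments. Definition 1 applies to it without change. That definition ranges over markets with arbitrary costs, so a program cannot be tailored to a known $c$.

**Proposition 8.** *Suppose that an anonymous program secures $h$, even if only in pure equilibria.*

*(i) For every $\gamma$, $h(\gamma)\le G(\gamma)$.*

*(ii) If $\sup h\ge G(\gamma_0)\approx0.535$, there is a single $\lambda$ such that $h(\gamma)\le h_\lambda(\gamma)$ for all $\gamma$.*

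Thus $G$ is the exact limit for anonymous programs in both regimes. In particular, the gap between $G$ and $P$ below $\gamma_0$ is not a consequence of paying per sale.

### 6.2 Cascades and repeated exposure

Let the expected revenue from a set $S$ of posters be any monotone submodular function $V(S)$ with $V(\emptyset)=0$. This allows repeated exposure to raise the probability of purchase at a decreasing rate. It also covers the independent cascade and linear threshold models of further diffusion (Kempe, Kleinberg and Tardos, 2003).

A record is now a set $T$ with numbers $k_i>0$ such that $V(R)\ge\sum_{i\in R}k_i$ for all $R\subseteq T$. Every record in the sense of Section 3 has this property.

**Proposition 9.** *Release the posts at independent uniform dates $x_i$. Pay poster $i$ the share $w(x_i)=e^{-\lambda(1-x_i)}$ of the amount he adds to $V$, given the posts released before his. Then, for every record and every equilibrium, expected profit is at least $\sum_{i\in T}k_i\,h_\lambda(c_i/k_i)$.*

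A seller who can observe these increments loses none of her guarantee by being uncertain about the diffusion process.

## 7 Conclusion

For a seller who maximizes worst-case profit under unknown overlap, splitting a fixed bonus is optimal under Private WOM and never optimal under Public WOM. In the public case the total reward should fall with congestion, along a curve that depends on the degree distribution through one parameter only.

Our results have two limits. First, Proposition 3 optimizes over per-sale schedules. The extension to all anonymous programs assumes unknown costs, and it covers several costs per contact at once only under the condition in Proposition 8(ii). We have not determined the best nonlinear program when the common cost is known. Second, the worst market is chosen after the program. A seller who could draw a schedule at random after the market is fixed might do better.

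## Appendix

### Proof of Lemma 1

Profit is always nonnegative. If $b=0$, nobody posts in the market that consists of the record alone, so $W(B)=0$. Assume from now on that $b>0$.

**Step 1: lower bound.** By the definition of $\theta$, and because $m_n\ge0$,

$$
m_n\ge\theta\,(b-a_n)\qquad\text{for all } n\ge0. \tag{3}
$$

Let $\pi_i=\int_{A_i}m_{n(u)}\,du\ge0$. The sets $A_i$ are disjoint, so profit is at least $\sum_{i\in T}\pi_i$.

If $i\in S$, all of $A_i$ is reached and $\pi_i\ge\underline m\,k_i$. If $i\notin S$, then (3) and $A_i\subseteq N_i$ give $\pi_i\ge\theta\,(bk_i-t_i(S\cup\{i\}))$. Using (1) and $\pi_i\ge0$, we obtain

$$
\mathbb E[\pi_i]\ \ge\ \Pr(i\in S)\,\underline m\,k_i+\Pr(i\notin S)\,\theta\,(bk_i-c_i)^+\ \ge\ k_i\,h_B(c_i/k_i).
$$

**Step 2: the worst congestion for one referrer.** Fix $\varepsilon>0$ and a degree $k$, and let $\gamma=c/k$. Consider a recorded referrer with $N_i=A_i$. Suppose that a fraction $y$ of his audience is reached by exactly $n$ other posters, and the rest by none. We choose $(n,y)$ so that his best response is strict and the resulting profit per unit mass of his audience is at most $h_B(\gamma)+\varepsilon$.

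*Case 1: $\gamma>b$.* Take $n=y=0$. He stays silent and the profit is zero.

*Case 2: $\gamma\le b$ and $\theta(b-\gamma)<\underline m$.* Choose $n$ with $a_n<b$ such that $y_0=(b-\gamma)/(b-a_n)$ satisfies

$$
y_0m_n<\min\{\underline m,\ \theta(b-\gamma)+\varepsilon\}.
$$

This is possible by the definition of $\theta$. Since $\underline m\le m_n$, we have $y_0<1$. Take $y$ slightly above $y_0$. Posting would earn $b-y(b-a_n)<\gamma$ per unit mass, so he stays silent. The profit per unit mass is $ym_n<h_B(\gamma)+\varepsilon$.

*Case 3: $\gamma\le b$ and $\theta(b-\gamma)\ge\underline m$.* There is an $\ell\ge1$ with $m_\ell<\underline m+\varepsilon$ such that $a_{\ell-1}>\gamma$ or $a_\ell<\gamma$. Indeed, if $B$ attains its supremum at $\ell$, then $a_\ell<a_{\ell-1}$, and one of the two inequalities holds. If the supremum is not attained, $\ell$ can be taken so large that $a_\ell<\gamma$.

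Set $y=1$. If $a_{\ell-1}>\gamma$, take $n=\ell-1$, so that he posts. Otherwise take $n=\ell$, so that he stays silent. In both cases the profit per unit mass is $m_\ell$.

**Step 3: the market.** Let $M$ be the largest $n$ chosen over the finite support of $f$. Take a record with degree distribution $f$ and add $M$ hubs with cost $c$. Give each hub an exclusive audience of mass $2c/b$, so that posting is strictly dominant for him. In each recorded audience, link the chosen fraction $y$ to $n$ of the hubs.

Two rounds of elimination of strictly dominated strategies leave one profile, which is the unique equilibrium. Its profit per recorded referrer is at most

$$
\sum_kf(k)\,k\,\big(h_B(c/k)+\varepsilon\big)+\frac{2cM}{b\,|T|}.
$$

Replicate the record so that $|T|\to\infty$, and then let $\varepsilon\to0$. ∎

### Proof of Proposition 2

The number $B_\lambda(n)$ is the expectation of $e^{-\lambda t}$ when $t$ is the maximum of $n$ independent uniform variables. It is therefore strictly decreasing in $n$, and $\underline m=1-b_\lambda$.

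Integration by parts in (2) gives $B_\lambda(n)=e^{-\lambda}+\lambda a_n$ for $n\ge1$. Since $\lambda b_\lambda=1-e^{-\lambda}$ and $a_0=b_\lambda$,

$$
m_n=\lambda\,(b_\lambda-a_n)\qquad\text{for all } n\ge0. \tag{4}
$$

Hence $\theta=\lambda$, which gives the formula for $h_\lambda$. The case $n=1$ of (4) reads $1-b_\lambda=\lambda(b_\lambda-\sigma_\lambda)$. Therefore

$$
h_\lambda(\gamma)=1-b_\lambda\ \text{ if }\gamma\le\sigma_\lambda,\qquad h_\lambda(\gamma)=\lambda(b_\lambda-\gamma)^+\ \text{ if }\gamma\ge\sigma_\lambda. \tag{5}
$$

Now take any $B\neq B_\lambda$ with $b=b_\lambda$. It has $\underline m\le1-b_\lambda$. By (5), it suffices to show that $\theta<\lambda$. This is clear if $\theta=0$.

If $\theta>0$, let $X$ be Poisson with mean $\theta$, and set $B(0)=0$. Because $B(n)=na_{n-1}$, we have $\mathbb E[B(X)]=\theta\,\mathbb E[a_X]$. Averaging (3) gives

$$
0\le\mathbb E\big[m_X-\theta(b-a_X)\big]=1-e^{-\theta}-\theta b=\theta\,(b_\theta-b_\lambda).
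$$

Thus $\theta\le\lambda$. If $\theta=\lambda$, then (3) is an equality for every $n$, which means that

$$
a_n=b-\frac{1-na_{n-1}}{\lambda}\qquad(n\ge1).
$$

This recursion determines the schedule from $a_0=b$. By (4), $B_\lambda$ satisfies it. So $B=B_\lambda$, a contradiction. ∎

### Proof of Proposition 3

By Lemma 1 and Proposition 2, the displayed objective equals $W(B_\lambda)$. It is continuous in $\lambda$, tends to zero as $\lambda\to0$, and vanishes for large $\lambda$. It is positive for small $\lambda$, because some degree exceeds $c$. It therefore attains a positive maximum.

Schedules with $B(1)\in\{0,1\}$ guarantee zero. Every other schedule has $B(1)=b_\lambda$ for some $\lambda$, and then $W(B)\le W(B_\lambda)$. Hence each $B_{\lambda^*}$ is optimal, and every optimal $B$ has $B(1)=b_{\lambda^*}$ for some maximizer $\lambda^*$.

Some degree $k$ in the support of $f$ satisfies $\sigma_{\lambda^*}\le c/k<b_{\lambda^*}$. Otherwise (5) would give

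$$
W(B_{\lambda^*})=(1-b_{\lambda^*})\sum_{k:\ c/k<\sigma_{\lambda^*}}f(k)\,k>0.
$$

A slightly larger $\lambda$ would keep these finitely many ratios below $\sigma_\lambda$ and would lower $b_\lambda$, contradicting optimality.

The strict inequality in Proposition 2, applied at this degree, shows that an optimal $B$ must equal $B_{\lambda^*}$. ∎

### Proof of Corollary 4

For the flat bonus, $\underline m=1-b$ and

$$
\theta=\inf_{n\ge1}\frac{1-b}{b-b/(n+1)}=\frac{1-b}{b}.
$$

This gives the stated formula. A nondecreasing schedule has $m_n\le1-b$ and $a_n\to0$, so its $\theta$ is at most $(1-b)/b$.

The best flat bonus exists by continuity. It is not an exponential schedule, so $W^{\rm flat}<W^*$ by Proposition 3.

By strict concavity of $t\mapsto1-e^{-\lambda t}$,

$$
1-b_\lambda=\int_0^1(1-e^{-\lambda t})\,dt>\frac{1-e^{-\lambda}}{2}=\frac{\lambda b_\lambda}{2}.
$$

Hence $h_\lambda(\gamma)<2(1-b_\lambda)(1-\gamma/b_\lambda)$ whenever $\gamma<b_\lambda$. Taking $\lambda=\lambda^*$ gives $W^*<2W^{\rm flat}$.

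Finally, take homogeneous degree with $\gamma\ge\gamma_0$. By Corollary 5, proved next without using this corollary, the ratio $W^*/W^{\rm flat}$ is $P(\gamma)/(1-\sqrt\gamma)^2$. As $\gamma\to1$, its numerator is asymptotic to $(1-\gamma)^2/2$ and its denominator to $(1-\gamma)^2/4$. ∎

### Proof of Corollary 5

The function $e^\lambda\sigma_\lambda=(e^\lambda-1-\lambda)/\lambda^2$ increases strictly from $1/2$ to infinity. Hence $\lambda_0$ is well defined, and

$$
\sigma_\lambda-e^{-\lambda}\ \text{ has the sign of }\ \lambda-\lambda_0. \tag{6}
$$

Let $p(\lambda)=\lambda(b_\lambda-\gamma)=1-e^{-\lambda}-\lambda\gamma$. This function is strictly concave, with maximum $P(\gamma)$ at $\hat\lambda=\ln(1/\gamma)$. Also $h_\lambda(\gamma)\le p(\lambda)^+$.

If $\gamma\ge\gamma_0$, then $\sigma_{\hat\lambda}\le\gamma$ by (6). So $h_{\hat\lambda}(\gamma)=P(\gamma)$ by (5), and $\hat\lambda$ is the unique maximizer.

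If $\gamma<\gamma_0$, then $\sigma_{\hat\lambda}>\gamma$. The root $\lambda^*$ of $\sigma_\lambda=\gamma$ therefore exceeds $\hat\lambda$. To the left of $\lambda^*$, $h_\lambda(\gamma)=1-b_\lambda$ increases strictly. To the right, $h_\lambda(\gamma)=p(\lambda)^+<p(\lambda^*)$. So $\lambda^*$ is the unique maximizer and $G(\gamma)=p(\lambda^*)<P(\gamma)$.

As $\gamma\to0$ we have $\lambda^*\to\infty$. The asymptotic formula follows from $\sigma_\lambda\sim\lambda^{-2}$ and $b_\lambda\sim\lambda^{-1}$. Uniqueness of the schedule follows from Proposition 3. ∎

### Proof of Proposition 6

**Step 1: a formula for $H$.** Write $H=H(\gamma)$, $\eta=\sqrt{\gamma(2-\gamma)}$ and $\hat b=(\eta+\gamma)/(1+\eta)\in(\gamma,1)$. Then $(\eta+\gamma)^2=2\gamma(1+\eta)$, so $\hat b^2=2\gamma/(1+\eta)<2\gamma$. Expanding both sides shows that

$$
(1-\eta)\,b(2-b)-2(b-\gamma)(1-b)=(1+\eta)(b-\hat b)^2.
$$

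Consequently

$$
\Big(1-\frac\gamma b\Big)\frac{2(1-b)}{2-b}\le H\qquad\text{for all } b\in(0,1), \tag{7}
$$

with equality at $\hat b$.

**Step 2: $H<G(\gamma)$.** Choose $\lambda$ with $b_\lambda=\hat b$, and put $\mu=1-e^{-\lambda}$. Then

$$
h_\lambda(\gamma)=\min\{1-\hat b,\ \mu(1-\gamma/\hat b)\}.
$$

By the equality case of (7), the first term exceeds $H$ exactly when $\hat b^2<2\gamma$, which holds. For the second term, note that

$$
\frac1{\hat b}=\frac{-\ln(1-\mu)}{\mu}=\sum_{j\ge0}\frac{\mu^j}{j+1}<1+\frac{\mu}{2(1-\mu)}.
$$

This rearranges to $\mu>2(1-\hat b)/(2-\hat b)$. So the second term also exceeds $H$.

**Step 3: the market.** Take $r$ recorded referrers with disjoint audiences of mass $k$. Within each audience, label consumers uniformly by $z\in[0,1)$. Add $M$ hubs, each linked to all consumers with $z<\pi$. Assume that $r\ge M/\pi$.

Set $z_0=\pi$ and define $z_l>z_{l-1}$ by

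$$
(z_l-z_{l-1})\Big(1-\frac{\pi}{z_l}\Big)=\frac\gamma r.
$$

The steps $z_l-z_{l-1}$ are decreasing and exceed $\gamma/r$. The first step $\delta$ satisfies $\delta^2=(\pi+\delta)\gamma/r$, so $\delta\to0$ as $r\to\infty$.

For each $l\ge1$ with $z_l\le1$, add a *rival* linked to all consumers with $z\in[z_{l-1},z_l)$. His audience has mass $c/(1-\pi/z_l)$. If nobody else reaches it, a flat bonus $b<1$ covers his cost exactly when $z_l\le\pi/(1-b)$.

**Step 4: the equilibrium.** If $b\ge1-\pi$, every pure equilibrium gives at most $\pi$ per consumer. For $b<1-\pi$, consider the following profile:

- the recorded referrers stay silent;
- rival $l$ posts if and only if $z_l\le\pi/(1-b)$;
- exactly $\min\{M,\lfloor b\pi r/\gamma\rfloor\}$ hubs post.

Hubs and rivals are best responding. Let $y$ be the largest $z_l$, $l\ge0$, that does not exceed $\pi/(1-b)$. Then $y\ge\pi/(1-b)-\delta$, and profit per consumer is at most $(1-b)y\le\pi$.

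It remains to check the recorded referrers. If $b\le\gamma$, they cannot gain by posting. If $b>\gamma$, all $M$ hubs post. A recorded referrer who posted would then earn, per unit mass,

$$
\begin{aligned}
b\Big[\frac{\pi}{M+1}+\frac{y-\pi}{2}+1-y\Big]
&\le b\Big[1-\pi\,\frac{2-b}{2(1-b)}\Big]+\frac1{M+1}+\frac\delta2\\
&\le\gamma-\gamma(\pi-H)+\frac1{M+1}+\frac\delta2 .
\end{aligned}
$$

The second inequality uses (7), $b>\gamma$ and $2-b\ge2(1-b)$. Choose $M$ large and then $r$ large. The last expression is then below $\gamma$, and these choices do not depend on $b$. ∎

### Proof of Proposition 7

**Lower bound.** Use the stated flat bonus. It satisfies $b\int_0^1\gamma^t\,dt=\gamma$ and $(1-b)(1-\gamma)=P(\gamma)$.

Let friend $i$ send a message with probability $x_i$ in equilibrium, and let $Q=\prod_i(1-x_i)$. We claim that $Q\le\gamma$. We may assume $Q>0$, in which case silence is a best response for friend 1. Let $n'$ be the number of other senders. Since $1-xt\ge(1-x)^t$ for $t\in[0,1]$,

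$$
\gamma\ \ge\ b\,\mathbb E\Big[\frac1{1+n'}\Big]=b\int_0^1\prod_{i\ne1}(1-x_it)\,dt\ \ge\ b\int_0^1Q^t\,dt.
$$

Hence $Q\le\gamma$, and profit is $(1-b)(1-Q)\ge P(\gamma)$.

**Upper bound.** Under any schedule the game among $d\ge2$ friends is finite and symmetric. It therefore has a symmetric equilibrium (Nash, 1951), say with sending probability $x$. Each friend can obtain zero by staying silent, so expected payments are at least $\gamma dx$. Profit is thus at most

$$
\max_{x\in[0,1]}\{1-(1-x)^d-\gamma dx\}=1-\gamma+(d-1)\gamma\big(\gamma^{1/(d-1)}-1\big).
$$

This tends to $P(\gamma)$ as $d\to\infty$. ∎

### Proof of Proposition 8

Let $v=\sup h$ and $b=1-v$. We may assume $v>0$.

**Step 1: a single referrer.** Let $\tau$ be the payment to a lone poster whose audience has mass 1. Consider the market and the record that consist of this referrer, with cost $\gamma$. If $\gamma\ge\tau$, silence is an equilibrium, so $h(\gamma)=0$. If $\gamma<\tau$, posting is an equilibrium, so $h(\gamma)\le1-\tau$. It follows that $0<\tau\le b<1$ and that $h=0$ on $[b,\infty)$.

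**Step 2: for $\alpha\in[0,1)$ and $\gamma>\alpha b$,**

$$
h(\gamma)\le(1-\alpha)\,P\Big(\frac{\gamma-\alpha b}{1-\alpha}\Big). \tag{8}
$$

Choose $\gamma'$ such that $v'=h(\gamma')$ is positive and so close to $v$ that $\kappa=\gamma-\alpha(1-v')>0$. By Step 1, $\gamma'<b$. Fix an integer $r\ge2$.

For each $s\ge0$ we build a market with $s$ *insiders* and $r$ *outsiders*. There is a pool of consumers of mass $(1-\alpha)r$, divided into equal cells indexed by $\{1,\dots,r\}^{s+1}$. Insider $j$ is linked to the cells whose $j$-th coordinate is 1. Outsider $q$ is linked to the cells whose last coordinate is $q$. Every referrer also has an exclusive audience of mass $\alpha$, so every audience has total mass 1.

Outsiders have cost $\gamma$ and are recorded with their whole audiences. If $\alpha>0$, insiders have cost $\alpha\gamma'<\gamma$ and are recorded with their exclusive audiences. If $\alpha=0$, insiders have cost $\gamma$ and are not recorded. The recorded sets are disjoint. So the program must yield a profit of at least $r\,h(\gamma)+s\alpha v'$ in every pure equilibrium.

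When exactly the insiders post, the mass reached by precisely a nonempty set $R$ of them is

$$
(1-\alpha)\,r^{1-|R|}(1-1/r)^{s-|R|}+\alpha\,\mathbf 1_{\{|R|=1\}}.
$$

By anonymity they all receive the same payment, which we call $\tau_s$. If one outsider joins them, the masses are given by the same formula with $s+1$ in place of $s$. That outsider therefore receives $\tau_{s+1}$.

Suppose that $\tau_s>\gamma$ for every $s\ge1$. In the market with the outsiders removed, it is an equilibrium for all insiders to post. The guarantee for that market implies

$$
s\alpha v'\le(1-\alpha)r+s\alpha-s\gamma.
$$

This says that $s\kappa\le(1-\alpha)r$, which fails for large $s$.

There is therefore a least $s\ge0$ with $\tau_{s+1}\le\gamma$. In the corresponding market, it is a pure equilibrium for exactly the insiders to post. Each insider, if there is any, receives $\tau_s>\gamma$, and no outsider gains by joining. The guarantee gives

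$$
r\,h(\gamma)+s\alpha v'\le(1-\alpha)\,r\big(1-(1-1/r)^s\big)+s\alpha-s\gamma.
$$

Put $\rho=-r\ln(1-1/r)$ and $x=\rho s/r$. Dividing by $r$, we obtain

$$
h(\gamma)\le(1-\alpha)(1-e^{-x})-\frac{\kappa x}{\rho}\le(1-\alpha)\,P\Big(\frac{\kappa}{\rho(1-\alpha)}\Big).
$$

Let $r\to\infty$, so that $\rho\to1$, and then let $v'\to v$. Since $P$ is continuous, (8) follows.

**Step 3: comparison with $h_\lambda$.** Choose $\lambda$ with $b_\lambda=b$, and note that $e^{-\lambda}<b$. Any $\gamma\in[e^{-\lambda},b)$ can be written as $\gamma=\alpha b+(1-\alpha)e^{-\lambda}$ with $\alpha\in[0,1)$. Then (8) gives

$$
h(\gamma)\le(1-\alpha)P(e^{-\lambda})=(1-\alpha)\,\lambda\,(b-e^{-\lambda})=\lambda(b-\gamma).
$$

Together with Step 1 and $h\le1-b$, this shows that $h\le h_\lambda$ on $[e^{-\lambda},\infty)$.

By Corollary 5, (5) and (6), we have $G(\gamma_0)=1-b_{\lambda_0}$. There are two cases.

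If $v\ge G(\gamma_0)$, then $\lambda\ge\lambda_0$, and so $e^{-\lambda}\le\sigma_\lambda$ by (6). For $\gamma<e^{-\lambda}$, (5) gives $h_\lambda(\gamma)=v\ge h(\gamma)$. Thus $h\le h_\lambda\le G$ everywhere. This proves (ii), and also (i) in this case.

If $v<G(\gamma_0)$, take first $\gamma\ge\gamma_0$. Then (8) with $\alpha=0$ gives $h(\gamma)\le P(\gamma)=G(\gamma)$. For $\gamma<\gamma_0$ we have $h(\gamma)\le v<G(\gamma_0)\le G(\gamma)$, because $G$ is nonincreasing. ∎

### Proof of Proposition 9

Remove from $T$ all referrers with $c_i\ge b_\lambda k_i$. What remains is a record with the same claimed bound.

Fix a set $S$ of posters, and let $S_x$ be the random set of those released by date $x$. The seller keeps the share $1-w(x_i)=\lambda\int_{x_i}^1w(x)\,dx$ of the increment due to poster $i$. The increments up to date $x$ add up to $V(S_x)$. Her expected profit is therefore

$$
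\Pi(S)=\lambda\int_0^1w(x)\,\mathbb E[V(S_x)]\,dx.
$$

A referrer $i\notin S$ who decided to post would expect

$$
t_i(S\cup\{i\})=\int_0^1w(x)\,\mathbb E\big[V(S_x\cup\{i\})-V(S_x)\big]\,dx.
$$

Let $D=T\setminus S$. Submodularity, monotonicity and the definition of a record give

$$
V(S_x)+\sum_{i\in D}\big(V(S_x\cup\{i\})-V(S_x)\big)\ \ge\ V(S_x\cup D)\ \ge\ \sum_{i\in T\cap S_x}k_i+\sum_{i\in D}k_i.
$$

Take expectations over the dates, multiply by $\lambda w(x)$ and integrate. Each $i\in S$ belongs to $S_x$ with probability $x$. Also $\int_0^1w(x)\,dx=b_\lambda$ and $\lambda\int_0^1x\,w(x)\,dx=1-b_\lambda$. Hence

$$
\Pi(S)\ \ge\ \sum_{i\in T\cap S}(1-b_\lambda)k_i+\sum_{i\in T\setminus S}\lambda\big(b_\lambda k_i-t_i(S\cup\{i\})\big).
$$

Now average over the equilibrium distribution of $S$ and apply (1). Referrer $i$ contributes at least a convex combination of $(1-b_\lambda)k_i$ and $\lambda(b_\lambda k_i-c_i)$. Both are at least $k_i\,h_\lambda(c_i/k_i)$. ∎
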